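# The Sample Complexity of Agnostically Learning Bayesian Networks of Arbitrary Degree with Unrestricted Hidden Nodes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study PAC learning, in Kullback-Leibler divergence and with no assumption on the target, of networks with $n$ Boolean observable nodes and any number of hidden nodes with arbitrary state spaces. Let $k$ be the largest number of parents and confounded siblings of an observable node once the hidden nodes are projected out. If the learner may output any distribution, then $c_\eta^{k+1}(n/\epsilon)^{2+\eta}$ samples suffice for every $\eta>0$ and $\epsilon<1$, while every structure needs more than $2^{k-1}$ samples for $\epsilon<1/8$. Polynomially many samples therefore suffice exactly when $k=O(\log n)$. For a known structure, such a learner can also reach error $\alpha n$ from a sample whose size is independent of $n$. If the learner must output a net of the given structure, the worst-case sample complexity rises to $(n/\epsilon)^{(1+o(1))k}$ in the range $\log_2(n/\epsilon)\le k\le n^{o(1)}$. Running time is not considered.

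**Keywords:** Bayesian networks, hidden variables, agnostic learning, sample complexity

## 1. Introduction

Dasgupta (1997) showed that a Boolean Bayesian net of in-degree $k$ can be fitted to an arbitrary target from $\tilde O(2^kn^2/\epsilon^2)$ samples, and argued that hidden nodes add little to this cost. His bound for hidden nodes, however, grows with their state spaces and with the complexity of their conditional distributions. Since these nodes are never seen, neither quantity is usually known. We ask what can be learned when only the graph is restricted.

For Boolean observables we answer this for every graph, up to a polynomial. The answer depends on a single parameter $k$, the *degree* defined in Section 3, which is the in-degree when nothing is hidden. There are three main results.

First, a learner that may output any distribution can come within $\epsilon<1$ of the best net of degree $k$ using $c_\eta^{k+1}(n/\epsilon)^{2+\eta}$ samples, without being told the structure (Theorem 1). Exponential dependence on $k$ is necessary for each individual graph, and no bound of this form holds with an exponent below 2 (Theorem 3).

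Second, if the structure is known, such a learner reaches error $\alpha$ per node from $C^{k+1}\alpha^{-4}$ samples, however large the net (Theorem 2).

Third, the freedom to output any distribution is essential. Some structures of degree $O(\log n)$ force every learner that returns a net of that structure, including maximum likelihood, to use $n^{\Omega(\log n)}$ samples at constant error (Theorem 4).

## 2. The reach of earlier bounds

Without hidden nodes, $\tilde O(2^kn/\epsilon)$ samples suffice for a fixed structure (Bhattacharyya, Gayen, Price, & Vinodchandran, 2021). With hidden nodes, Dasgupta's bound at constant confidence is $\tilde O(n^2\epsilon^{-2}d\ln|X_H|)$, where $X_H$ is the joint hidden state space and $d$ is the total pseudo dimension of the conditional distributions. Both can be infinite here.

Hidden nodes can always be made finite without changing the observable distribution, but the general bound on their number of states is exponential in $n$ (Rosset, Gisin, & Wolfe, 2018). Counting the true degrees of freedom does no better, as Example 2 shows.

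Finite-sample work on causal networks does allow arbitrary hidden variables (Acharya, Bhattacharyya, Daskalakis, & Kandasamy, 2018; Bhattacharyya, Gayen, Kandasamy, Maran, & Vinodchandran, 2020). It also treats interventions and gives efficient algorithms, which we do not. It assumes that the data come from the model, however, and its bounds are exponential in the size of the largest *confounded component*, a set of observables connected through hidden causes. That size can be $n$ even when $k=2$.

Our proofs borrow several ideas. Arrays of independent copies of hidden variables appear in the theory of exchangeability (Aldous, 1981) and in the inflation technique (Navascués & Wolfe, 2020). Replacing a hidden variable by a random codebook goes back to Wyner (1975). The weights of Section 6.2 are a form of sparse-grid integration (Smolyak, 1963), related to multi-index Monte Carlo (Haji-Ali, Nobile, & Tempone, 2016). Large gains from leaving the hypothesis class are known for logistic regression (Foster, Kale, Luo, Mohri, & Sridharan, 2018). The standard inequalities that we use by name can be found in Boucheron, Lugosi, and Massart (2013).

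## 3. The specification of a network with hidden nodes

A *structure* is a finite directed acyclic graph $G$ with Boolean observable nodes $[n]=\{1,\ldots,n\}$ and any number of hidden nodes. A *net* on $G$ gives each hidden node a standard Borel state space, and each node a conditional distribution given its parents. Let $H_G$ be the set of distributions on $\{0,1\}^n$ that arise as observable marginals of such nets.

Call a directed path *concealed* if all its interior nodes are hidden; a single edge qualifies. For an observable $v$, let $\pi_v$ be the set of other observables with a concealed path to $v$. For a hidden node $z$, let $C_z$ be the set of observables to which $z$ has a concealed path. The *siblings* $S_v$ of $v$ are the other observables that share some $C_z$ with $v$. Put $N_v=S_v\cup\{v\}$. The *degree* of $G$ is

$$k=\max_v|\pi_v\cup S_v|.$$

This counts parents and bidirected neighbors in the latent projection of $G$ (see Evans, 2016). Let $H_{n,k}$ be the union of the classes $H_G$ over all structures of degree at most $k$.

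EXAMPLE 1 If there are no hidden nodes, then $k$ is the in-degree and $H_G$ is the class of nets with explicit probability tables.

EXAMPLE 2 Take a connected undirected graph of maximum degree $k$ on the observables, and give each clique its own hidden parent. The resulting structure has degree $k$ and a single confounded component. The dimension of $H_G$ is the number of nonempty connected vertex sets (Drton & Richardson, 2008; Evans, 2018), which can be exponential in $n$ for $k=3$.

We will use a standard normal form (Evans, 2016).

LEMMA 1 Independent sources. *For every net on a structure of degree at most $k$, there are at most $n2^k$ independent random variables $U_i$, called sources, with nonempty scopes $C_i\subseteq[n]$, such that the observables are generated by measurable equations*

$$X_v=f_v\big(X_{\pi_v},(U_i)_{i:\,v\in C_i}\big).$$

*Moreover, $v\in C_i$ implies $C_i\subseteq N_v$.*

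**Proof:** Write each node as a measurable function of its parents and an independent uniform variable, and eliminate the hidden nodes by substitution. The uniform variable of a hidden node $z$ has scope $C_z$, and that of an observable $v$ has scope $\{v\}$. Discard variables with empty scope and merge those with equal scopes. Each $v$ then lies in at most $2^k$ scopes. ■

For $B\subseteq[n]$, define

$$F_B(x,u)=2^{-|B|}\prod_{v\notin B}\mathbf 1[x_v=f_v(x_{\pi_v},u)],\qquad P_B(x)=\mathbf EF_B(x,U).$$

Thus $P_B$ is the distribution obtained when the nodes of $B$ are replaced by fair coins, and $P=P_\emptyset$ is the distribution of the net. For a probability distribution $\omega$ on subsets of $[n]$, and $A\subseteq[n]$, write

$$P_\omega=\sum_B\omega(B)P_B,\qquad P_{\omega+A}=\sum_B\omega(B)P_{A\cup B}.$$

## 4. A learning model

### 4.1. Proper and improper learning

The learner receives independent samples from an arbitrary distribution $T$ on $\{0,1\}^n$. It *learns $H$ to error $\epsilon$* if, for every $T$, with probability at least $1-\delta$ its output $h$ satisfies

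$$d_{KL}(T,h)\le\inf_{P\in H}d_{KL}(T,P)+\epsilon,\qquad\text{where }d_{KL}(T,h)=\sum_xT(x)\ln\frac{T(x)}{h(x)}.$$

The learner is *proper* if it always outputs a member of $H$, as in Dasgupta's definition. Until Section 8 we allow any output distribution. All lower bounds take $\delta=1/3$ and apply to randomized learners that know $G$. The letters $c,C$ denote positive absolute constants, and $c_\eta$ depends only on $\eta$. Their values may change between occurrences.

### 4.2. Approximation in the mean

We relax the bounded approximations of Abe, Takeuchi, and Warmuth (1991). A finite set $\mathcal Q$ of distributions is an *$(\epsilon,\gamma)$-approximation of $H$ in the mean* if:

- $Q(x)\ge\gamma$ for all $Q\in\mathcal Q$ and all $x$;
- for each $P\in H$ there is a random $Q\in\mathcal Q$ such that $\mathbf E\ln(P(x)/Q(x))\le\epsilon$ for every $x$ with $P(x)>0$.

The next lemma uses the progressive mixture rule (see Yang & Barron, 1999), analyzed as in Cesa-Bianchi, Conconi, and Gentile (2004).

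LEMMA 2 Learning from an approximation. *Given such a set $\mathcal Q$, the class $H$ can be learned to error $3\epsilon$ from*

$$m\ge\frac{\ln|\mathcal Q|}{\epsilon}+\frac{2}{\epsilon^2}\ln^2\frac1\gamma\,\ln\frac1\delta$$

*samples.*

**Proof:** Let $Q^*$ minimize $d_{KL}(T,\cdot)$ over $\mathcal Q$. Averaging the second condition over $x\sim T$ shows that $d_{KL}(T,Q^*)\le d_{KL}(T,P)+\epsilon$ for all $P\in H$.

Put the uniform prior on $\mathcal Q$, and let $h_i$ be the posterior mean after samples $x^1,\ldots,x^{i-1}$. Then $\prod_ih_i(x^i)=|\mathcal Q|^{-1}\sum_Q\prod_iQ(x^i)$. Hence the variables $\xi_i=\ln(Q^*(x^i)/h_i(x^i))$ sum to at most $\ln|\mathcal Q|$. Each has absolute value at most $\ln(1/\gamma)$, and its mean given the past is $d_{KL}(T,h_i)-d_{KL}(T,Q^*)$. By the Azuma-Hoeffding inequality, with probability at least $1-\delta$,

$$\frac1m\sum_id_{KL}(T,h_i)-d_{KL}(T,Q^*)\le\frac{\ln|\mathcal Q|}{m}+\ln\frac1\gamma\sqrt{\frac{2\ln(1/\delta)}m}\le2\epsilon.$$

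Output $h=\frac1m\sum_ih_i$ and use convexity. ■

## 5. A basic lower bound

A sibling can be made to act as a parent, so the usual lower bound for tables applies to every structure.

LEMMA 3 The cost of degree. *If $G$ has degree $k$ and $\epsilon<1/8$, then learning $H_G$ requires more than $2^{k-1}$ samples, even for targets in $H_G$.*

**Proof:** Choose $v$ such that $V=\pi_v\cup S_v$ has $k$ elements. Let each hidden node store its parents' values together with $n$ fresh fair bits. Each $j\in S_v$ outputs the $j$th fresh bit of some hidden node $z$ with $v,j\in C_z$. Each remaining member of $V$ tosses a fair coin. Node $v$ can read all of $X_V$ from its parents, so it can output $F(X_V)$ for any Boolean function $F$. Set the other observables to zero, and call the result $T_F$.

Choose $F$ uniformly and draw at most $2^{k-1}$ samples. Let $F'$ be $F$ with its values flipped at all unseen arguments. Given the samples, $F$ and $F'$ are equally likely, and $T_F,T_{F'}$ are at total variation distance at least $1/2$. By Pinsker's inequality, no output has error below $1/8$ for both. The learner therefore succeeds with probability at most $1/2$. ■

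## 6. Sample complexity via short records

We will evaluate the functions $f_v$ at a limited number of random arguments and record the resulting bits. From this record alone we build a distribution that is nearly as good as $P$. Since there are few possible records, Lemma 2 applies. The records serve only to define $\mathcal Q$; the learner never sees a hidden value.

### 6.1. Estimating a net from a record

Let $\mathbf N=\{1,2,\ldots\}$. For each source $i$ and each $t\in\mathbf N^{C_i}$, take an independent copy $U_i(t)$ of $U_i$. A *labeling* $\ell\in\mathbf N^n$ of the observables selects the copies $U^\ell=(U_i(\ell_{C_i}))_i$. Given finitely supported real weights $a(\ell)$, define

$$\hat P_B(x)=\sum_\ell a(\ell)F_B(x,U^\ell),\qquad\hat P_\omega=\sum_B\omega(B)\hat P_B,\qquad\hat P=\hat P_\emptyset.$$

The copies read by $v$ depend only on $\ell_{N_v}$. Let $D_v$ be the set of values that $\ell_{N_v}$ takes on the support of $a$. The *table* of $v$ lists the output of $f_v$ for each value of $x_{\pi_v}$ and each member of $D_v$. The *record* consists of all $n$ tables, and has at most

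$$n2^k\max_v|D_v|\tag{1}$$

bits. Together with $a$ and the sets $\pi_v,N_v$, it determines every $\hat P_B$.

To measure the quality of the weights, put

$$w_A(a)=\sum_{t\in\mathbf N^A}\Big(\sum_{\ell:\,\ell_A=t}a(\ell)\Big)^2,\qquad\Gamma_b(a)=\sum_{A\subseteq[n]}b^{|A|}w_A(a).$$

In particular, $w_\emptyset(a)=(\sum_\ell a(\ell))^2$.

LEMMA 4 Variance rule. *For all $a,\omega,x$, we have $\mathbf E\hat P_\omega(x)=P_\omega(x)\sum_\ell a(\ell)$ and*

$$\operatorname{Var}\hat P_\omega(x)\le P_\omega(x)\sum_{A\ne\emptyset}2^{|A|}w_A(a)P_{\omega+A}(x).$$

*Consequently $\mathbf E\sum_x|\hat P_\omega(x)|\le\sqrt{\Gamma_2(a)}$.*

**Proof:** Each $U^\ell$ is distributed as $U$, which gives the mean.

Fix $x$ and let $F(u)=\sum_B\omega(B)F_B(x,u)$. Take its orthogonal decomposition $F=\sum_IF^I$ over sets $I$ of sources (Efron & Stein, 1981). Here $F^I$ depends only on the sources in $I$, and has mean zero in each of them when the others are fixed. Let $C(I)=\bigcup_{i\in I}C_i$. Then $\mathbf E[F^I(U^\ell)F^{I'}(U^{\ell'})]$ equals $\mathbf E(F^I)^2$ if $I=I'$ and $\ell,\ell'$ agree on $C(I)$, and is zero otherwise. Therefore

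$$\operatorname{Var}\hat P_\omega(x)=\sum_{A\neq\emptyset}w_A(a)\sum_{I:\,C(I)=A}\mathbf E(F^I)^2.$$

The inner sum is at most $\mathbf EY_A^2$, where $Y_A$ is the conditional expectation of $F$ given all sources whose scopes lie inside $A$. Now $F_B\le2^{|A|}F_{A\cup B}$, and $F_{A\cup B}$ does not depend on any of those sources. So $0\le Y_A\le2^{|A|}P_{\omega+A}(x)$. Since $\mathbf EY_A=P_\omega(x)$, the variance bound follows.

Adding the squared mean restores the term $A=\emptyset$. Taking square roots, summing over $x$, and applying Cauchy-Schwarz gives the last claim. ■

EXAMPLE 3 Uniform weights on $\{1,\ldots,K\}^n$ have $\Gamma_2=(1+2/K)^n$. For this to be near 1 we need $K>n$, so a table can have more than $n^{k}$ entries. Signed weights will remove $n$ from the base of this exponential.

### 6.2. Choosing the weights

LEMMA 5 Sparse weights. *Let $\eta>0$, $0<\rho\le1/2$, and let $b$ be a positive integer. If $|N_v|\le k+1$ for all $v$, there are weights, depending only on $\eta,\rho,b,k$ and the sets $N_v$, such that*

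$$\sum_\ell a(\ell)=1,\qquad\Gamma_b(a)\le e^{2\rho n},\qquad\max_v|D_v|\le(c_\eta b)^{k+1}\rho^{-1-\eta}.$$

**Proof:** Let $e_0,e_1,\ldots$ be orthonormal vectors. Put $\phi_t=e_0+\sqrt b\,e_t$ for $t\ge1$, and $\Phi_\ell=\bigotimes_v\phi_{\ell_v}$. Expanding in the product basis gives

$$\Gamma_b(a)=\Big\|\sum_\ell a(\ell)\Phi_\ell\Big\|^2,\qquad\sum_\ell a(\ell)=\Big\langle\sum_\ell a(\ell)\Phi_\ell,\ e_0^{\otimes n}\Big\rangle.\tag{2}$$

The projection of $e_0$ onto the span of $\phi_1,\ldots,\phi_t$ is $(\phi_1+\cdots+\phi_t)/(b+t)$, which has squared norm $t/(b+t)$. Let $\psi_1,\psi_2,\ldots$ be the Gram-Schmidt orthonormalization of $\phi_1,\phi_2,\ldots$. The numbers $\langle e_0,\psi_t\rangle^2$ then form a probability distribution on $\mathbf N$, with mass $b/(b+t)$ above $t$. Let $L_1,\ldots,L_n$ be independent draws from it.

Suppose $D\subset\mathbf N^n$ is finite, nonempty, and closed under decreasing coordinates. Because Gram-Schmidt is triangular, the vectors $\{\Phi_\ell:\ell\in D\}$ have the same span as the orthonormal vectors $\{\bigotimes_v\psi_{\ell_v}:\ell\in D\}$. The projection $y$ of $e_0^{\otimes n}$ onto this span thus satisfies

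$$\|y\|^2=\langle y,e_0^{\otimes n}\rangle=\mathbf P(L\in D).$$

Define $a$ on $D$ by $\sum_\ell a(\ell)\Phi_\ell=y/\mathbf P(L\in D)$. By (2), these weights sum to 1 and $\Gamma_b(a)=1/\mathbf P(L\in D)$.

It remains to choose $D$. The variable $\lceil L_v/b\rceil$ equals $j$ with probability $1/(j(j+1))$. For $s=(1+\eta)^{-1/2}<1$, its $s$th moment $\mu\ge 1$ is finite and depends only on $\eta$. Put $R=(\mu^{k+1}/\rho)^{1/s}$ and

$$D=\Big\{\ell:\ \prod_{j\in N_v}\lceil\ell_j/b\rceil\le R\text{ for every }v\Big\}.$$

This set is finite because $v\in N_v$. By Markov's inequality, $L$ violates each constraint with probability at most $\mu^{k+1}R^{-s}=\rho$. Decreasing events of independent variables are positively correlated (Harris's inequality), so $\mathbf P(L\in D)\ge(1-\rho)^n\ge e^{-2\rho n}$. Finally, with $\zeta$ the Riemann zeta function,

$$|D_v|\le b^{k+1}\sum_{t\in\mathbf N^{N_v}}\Big(\frac R{\prod_jt_j}\Big)^{1/s}\le\big(b\,\zeta(1/s)\,\mu^{1+\eta}\big)^{k+1}\rho^{-1-\eta}.\qquad■$$

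For $0<\beta\le1$, the choice $\rho=\beta/(4n)$ gives $\Gamma_b(a)\le1+\beta$.

### 6.3. Improbable instances

An arbitrary target may concentrate on instances where $P$ is tiny and the relative error of $\hat P$ is huge. By Lemma 4, this can happen only where replacing some nodes by coins makes the instance much more likely. Repeating such replacements produces a distribution whose relative variance is bounded everywhere.

LEMMA 6 Envelope rule. *Suppose the weights sum to 1 and $\Gamma_2(a)\le1+\beta$, where $\beta>0$. There is an $\omega$, depending only on $a$ and $\beta$, such that $W=P_\omega$ and $\hat W=\hat P_\omega$ satisfy, at every $x$,*

$$P\le2W,\qquad\operatorname{Var}\hat P\le4\beta PW,\qquad\operatorname{Var}\hat W\le2\beta W^2.$$

**Proof:** Let $\nu$ give probability $2^{|A|}w_A(a)/\beta$ to each nonempty set $A$, and the remaining probability to $\emptyset$. Let $\omega_j$ be the law of the union of $j$ independent draws from $\nu$, and put $\omega=\sum_{j\ge0}2^{-j-1}\omega_j$. Then $P=P_{\omega_0}\le2W$ and $P_{\omega_1}\le4W$. Lemma 4 gives $\operatorname{Var}\hat P\le\beta PP_{\omega_1}$ and

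$$\operatorname{Var}\hat W\le\beta W\sum_{j\ge0}2^{-j-1}P_{\omega_{j+1}}\le2\beta W^2.\qquad■$$

### 6.4. The entire class

LEMMA 7 A small approximation. *For $\eta>0$ and $0<\epsilon<1$, the class $H_{n,k}$ has an $(\epsilon,\epsilon2^{-n-2})$-approximation in the mean with $\ln|\mathcal Q|\le c_\eta^{k+1}n(n/\epsilon)^{1+\eta}$.*

**Proof:** Fix a net, and let $\beta\le1/16$ be chosen later. Use Lemma 5 with $b=2$, $\rho=\beta/(4n)$, and $\eta/2$ in place of $\eta$. Take $W$ from Lemma 6. Put $\tau=16\beta\ln(1/\beta)$, and let $r=O(\ln(n/\beta))$ be the least integer with $2^{-r}\ln(2^n\tau/\beta)\le\beta$. From $r+1$ independent records, form $\hat P,\hat W_1,\ldots,\hat W_r$, and set

$$q=|\hat P|+2\tau\sum_{i=1}^r|\hat W_i|+\beta2^{-n},\qquad Q=\Big(1-\frac\epsilon4\Big)\frac q{\|q\|_1}+\frac\epsilon4\,2^{-n}.$$

At any fixed $x$ with $P(x)>0$,

$$\ln\frac PQ\le\frac\epsilon2+\ln\|q\|_1+\ln\frac{|\hat P|+\tau W}q+\ln\frac P{|\hat P|+\tau W}.\tag{3}$$

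We bound the expectations of the three logarithms on the right in turn.

(a) Every real $y$ satisfies $|y|\le y+(y-1)^2/2$. Taking $y=\hat P/P$ gives $\mathbf E|\hat P|\le P+2\beta W$. This also holds at instances with $P=0$, where $\hat P=0$ almost surely. Since $\mathbf E|\hat W_i|\le2W$, we get $\mathbf E\ln\|q\|_1\le\mathbf E\|q\|_1-1\le3\beta+4\tau r$.

(b) The second logarithm is at most zero if some $\hat W_i\ge W/2$, and it never exceeds $\ln(2^n\tau/\beta)$. By Chebyshev's inequality, each $\hat W_i$ falls below $W/2$ with probability at most $8\beta\le1/2$. The expectation is therefore at most $\beta$.

(c) Put $Y=\hat P/P$, $t=\tau W/P$, and $\Lambda=4\ln(1/\beta)$. Then $\mathbf EY=1$, $\operatorname{Var}Y\le t/\Lambda$, and $t\ge\tau/2\ge2\beta$. For all $y\ge\beta$,

$$\ln y\ge(y-1)-\Lambda(y-1)^2.$$

Indeed, $y-1-\ln y$ is at most $(y-1)^2$ when $y\ge1/2$, and at most $\ln(1/\beta)$ when $\beta\le y<1/2$. Apply this to $y=(|Y|+t)/(1+t)\ge\beta$. Since $\mathbf E|Y|\ge1$ and $(|Y|-1)^2\le(Y-1)^2$,

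$$\mathbf E\ln(|Y|+t)\ge\ln(1+t)-\frac t{(1+t)^2}\ge0.$$

So the third logarithm has expectation at most zero.

The expectation of (3) is thus at most $\epsilon/2+O(\beta\ln^2(n/\beta))$. This is at most $\epsilon$ when $\beta=c\epsilon/\ln^2(2n/\epsilon)$ with $c$ small enough.

Let $\mathcal Q$ contain every $Q$ that can arise from any net of degree at most $k$. Each is determined by the sets $\pi_v,N_v$, for which there are at most $(n+1)^{2kn}$ choices, and by $r+1$ records. By (1), each record has at most $c_\eta^{k+1}n(n/\beta)^{1+\eta/2}$ bits. The logarithmic factors are absorbed by $c_\eta(n/\epsilon)^{\eta/2}$. ■

Applying Lemmas 7 and 2 with $\epsilon/3$, and recalling Lemma 3, gives our first main result.[1]

THEOREM 1 Learning with unrestricted hidden nodes. *For every $\eta>0$ and $\epsilon,\delta\in(0,1)$, the class $H_{n,k}$ can be learned improperly to error $\epsilon$, for an arbitrary target, from*

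$$c_\eta^{k+1}\Big(\frac n\epsilon\Big)^{2+\eta}\ln\frac2\delta$$

*samples. For $\epsilon<1/8$, every structure of degree $k$ requires more than $2^{k-1}$ samples. Hence a family of structures can be learned improperly from $\mathrm{poly}(n,1/\epsilon,\ln(1/\delta))$ samples if and only if its degree is $O(\log n)$.*

### 6.5. A fixed error per node

Dasgupta suggests errors of the form $\epsilon=\alpha n$, because the divergence itself can be of order $n$. At this scale the tables can have size independent of $n$. A record then succeeds with a probability that may be exponentially small, but a typical record can be repaired by changing a small fraction of its tables.

LEMMA 8 Approximation per node. *If $G$ has degree $k$ and $0<\alpha<1$, then $H_G$ has an $(\alpha n,\alpha2^{-n-3})$-approximation in the mean with $\ln|\mathcal Q|\le C^{k+1}n\alpha^{-3}$.*

**Proof:** Let $\rho\le1/2$ be chosen later, and suppose first that $\rho n\ge1$. Use Lemma 5 with $b=2$ and $\eta=1/5$, and Lemma 6 with $1+\beta=e^{2\rho n}$. Draw one record. For $B\subseteq[n]$, let $q_B(x)$ be the largest value of $|\hat W(x)|$ obtainable by rewriting the tables of the nodes in $B$. With $K=2^{k+2}\max_v|D_v|$, we claim that

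$$\mathbf E\|q_B\|_1\le K^{|B|}e^{\rho n}.\tag{4}$$

Let $N=\bigcup_{v\in B}N_v$. Split $a=\sum_ta^t$ according to the value $t$ of $\ell_N$. There are at most $\prod_{v\in B}|D_v|$ parts. For fixed $x$, the outputs of the rewritten tables are constant on each part, so

$$q_B(x)\le2^{|B|}\sum_{B'}\omega(B')\sum_t\Big|\sum_\ell a^t(\ell)F_{B\cup B'}(x,U^\ell)\Big|.$$

By Lemma 4, the absolute value summed over $x$ has expectation at most $\sqrt{\Gamma_2(a^t)}$. The linear map $y\mapsto2^{-1/2}\langle y,e_j\rangle\phi_j$ fixes $\phi_j$, annihilates the other $\phi_i$, and has norm $\sqrt{3/2}$. Apply it with $j=t_v$ in each coordinate $v\in N$ of (2). This gives

$$\sqrt{\Gamma_2(a^t)}\le(3/2)^{|N|/2}\sqrt{\Gamma_2(a)}\le2^{(k+1)|B|}e^{\rho n},$$

which proves (4).

Now set

$$q=\sum_B(\rho/K)^{|B|}q_B,\qquad Q=\tfrac12\big(q/\|q\|_1+2^{-n}\big).$$

Here $\|q\|_1\ge\sum_x\hat W(x)=1$. By (4), $\mathbf E\|q\|_1\le e^{2\rho n}$.

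Fix $x$ with $P(x)>0$, and let $\mathcal E$ be the event $\hat W(x)\ge W(x)/2$. We have $\mathbf E\hat W(x)=W(x)$ and $\mathbf E\hat W(x)^2\le2e^{2\rho n}W(x)^2$. Cauchy-Schwarz therefore gives $\mathbf P(\mathcal E)\ge e^{-2\rho n}/8\ge e^{-5\rho n}$.

By Marton's (1986) inequality, a vector of $s$ independent components can be coupled with a copy conditioned on an event $\mathcal E$ so that, on average, at most $\sqrt{(s/2)\ln(1/\mathbf P(\mathcal E))}$ components differ. Treat all the copies of one source as a single component, so that $s\le n2^k$. Each component affects at most $k+1$ tables. Our record therefore agrees with one satisfying $\mathcal E$ outside the tables of a random set $B$, where

$$\mathbf E|B|\le2(k+1)2^{k/2}\sqrt\rho\,n.$$

For this set, $q(x)\ge(\rho/K)^{|B|}P(x)/4$. Since $\ln(K/\rho)=O(k+1+\ln(1/\rho))$ and $\rho n\ge1$, there is an absolute constant $C_0\ge1$ with

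$$\mathbf E\ln\frac{P(x)}{Q(x)}\le\ln8+2\rho n+\mathbf E|B|\ln\frac K\rho\le C_0^{k+1}\rho^{2/5}n.$$

Choose $\rho=(\alpha/(2C_0^{k+1}))^{5/2}$. The error is then at most $\alpha n$. The record determines $Q$, and its length is at most $C^{k+1}n\rho^{-6/5}$, which is of the required size.

If this choice has $\rho n<1$, use Lemma 7 instead, with $\eta=1/5$ and $\epsilon=\min\{\alpha n,1/2\}$. Then $n/\epsilon\le2/\rho$, and the same bounds hold. ■

Lemmas 8 and 2, applied with $\alpha/3$, give the second main result.

THEOREM 2 A sample size independent of $n$. *Let $G$ be a known structure of degree $k$, and let $\alpha,\delta\in(0,1)$. Then $H_G$ can be learned improperly to error $\alpha n$, for an arbitrary target, from $C^{k+1}\alpha^{-4}\ln(2/\delta)$ samples.*

## 7. The exponent of $n/\epsilon$

Without hidden nodes the dependence on $n/\epsilon$ is nearly linear. With them, a node can respond faintly to far more than $k$ observables, and this makes the square in Theorem 1 necessary.

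THEOREM 3 A nearly quadratic lower bound. *Let $n$ be sufficiently large, $\epsilon\le1/8$, and $1+\sqrt{\log_2(n/\epsilon)}\le k\le n^{1/5}$. There is a structure $G$ of degree $k$ for which learning $H_G$ requires at least*

$$c\,2^kk^{-6}(n/\epsilon)^{2-1/(k-1)}$$

*samples, even for targets in $H_G$.*

**Proof:** Put $g=\lfloor n/(2k^2)\rfloor$ and $\theta^2=60\epsilon/g$. Let $d$ be the largest integer with $\theta^22^d\le1/(4k^2)$. Then $6\le d\le\log_2(n/\epsilon)\le(k-1)^2$. Let $t=\lceil d/(k-1)\rceil<k$.

The structure consists of $g$ disjoint gadgets. Unused observables are isolated fair coins. A gadget has:

- $d$ parentless fair bits, divided into blocks $s_1,\ldots,s_t$ of size at most $k-1$, and a further block $s_0$ of $k-t$ such bits;
- parentless hidden nodes $Z_1,\ldots,Z_t$, with $Z_j$ uniform on $\{0,1\}^{1+|s_j|}$;
- observables $y_j=\langle(1,s_j),Z_j\rangle\bmod2$, with parents $s_j$ and $Z_j$;
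- an observable $o$ with parents $s_0,Z_1,\ldots,Z_t$.

It has degree $k$ and at most $2k^2$ observables.

There are $M=2^{d+k-t}\ge64$ addresses $s=(s_0,\ldots,s_t)$. Given signs $\sigma(s)\in\{\pm1\}$, let the conditional mean of $(-1)^o$ be

$$\theta\sum_{s_1',\ldots,s_t'}\sigma(s_0,s_1',\ldots,s_t')\prod_{j=1}^t(-1)^{\langle(1,s_j'),Z_j\rangle}.$$

Call $\sigma$ admissible if this lies in $[-1,1]$ for all $2^{k+d}$ values of $(s_0,Z)$. By Hoeffding's inequality, a random $\sigma$ is inadmissible with probability at most $2^{k+d+1}e^{-2k^2}\le1/2$. By orthogonality of parities, the gadget's observables have density

$$1+\theta\sigma(s)(-1)^{o+y_1+\cdots+y_t}$$

with respect to the uniform distribution.

Choose admissible signs uniformly and independently for all gadgets. There are at least $2^{g(M-1)}$ choices. Each resulting target has divergence at most $g\theta^2=60\epsilon$ from uniform, so $m$ samples carry at most $60\epsilon m$ nats of information about the signs.

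If targets $T,T'$ differ in $\Delta$ signs, then $\sum_x\sqrt{T(x)T'(x)}\le\exp(-\theta^2\Delta/(2M))$. Suppose one output $h$ has error at most $\epsilon$ for both. Since $\|\sqrt T-\sqrt h\|_2^2\le d_{KL}(T,h)$, the triangle inequality shows that the same sum is at least $1-2\epsilon\ge e^{-3\epsilon}$. Thus $\Delta\le gM/10$. A fixed output therefore succeeds for at most $2^{0.47gM}$ choices, a fraction at most $2^{-gM/2}$ of the total. Fano's inequality gives

$$\frac23\cdot\frac{gM}2\ln2\le60\epsilon m+\ln2,$$

so $m\ge gM/(300\epsilon)$. To finish, substitute $g\ge n/(4k^2)$, $2^d\ge cn/(\epsilon k^4)$, and $2^t\le2(n/\epsilon)^{1/(k-1)}$. ■

For the smallest permitted $k$, any factor $C^k$ is $(n/\epsilon)^{o(1)}$. So Theorem 1 fails for every exponent below 2.

## 8. The price of proper learning

The distributions of Section 6 need not belong to $H_G$. In a note, Dasgupta observes that an approximating class could be drawn from outside the hypothesis class, and keeps it inside for convenience. With unrestricted hidden nodes, the choice has a superpolynomial effect.

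LEMMA 9 Shifted maximum likelihood. *If $G$ has degree $k$ and $\epsilon,\delta\in(0,1)$, then $H_G$ can be learned properly from $(Cn/\epsilon)^{k+7}\ln(2/\delta)$ samples.*

**Proof:** Put $\gamma=\epsilon/(6n)$. Shift a net by letting each observable independently toss a fair coin, instead of following its rule, with probability $\gamma$. The shifted net has structure $G$. Its distribution is $P_\omega$, where $\omega$ includes each node independently with probability $\gamma$. We have

$$P_\omega\ge(1-\gamma)^nP\ge e^{-\epsilon/3}P,\qquad P_\omega\ge(\gamma/2)^n,\qquad P_{\omega+A}\le\gamma^{-|A|}P_\omega.$$

The last inequality holds because $P_{\omega+A}$ is the mixture $P_\omega$ conditioned on $B\supseteq A$.

Let $\xi=\epsilon/24$ and $\beta=\xi^2/4$. Use Lemma 5 with $b=\lceil2/\gamma\rceil$, $\rho=\beta/(4n)$, and $\eta=1/2$. Lemma 4 gives $\operatorname{Var}\hat P_\omega\le\beta P_\omega^2$. At each $x$, the estimate therefore has relative error at most $\xi$ with probability at least $3/4$. The median of $8n+1$ independent estimates fails with probability below $2^{-n}$, so some choice of $8n+1$ records works at every $x$.

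By (1), the log losses of shifted nets thus have an $\epsilon/12$-cover in the supremum norm whose size has logarithm at most $(Cn/\epsilon)^{k+9/2}$. These losses have range $O(n\ln(2n/\epsilon))$. By Hoeffding's inequality and a union bound, with probability at least $1-\delta$ the stated sample estimates the mean of every cover element to within $\epsilon/12$. It then estimates the mean of every shifted loss to within $\epsilon/4$.

Return a shifted net whose empirical loss is within $\epsilon/6$ of the infimum. Its error is at most $\epsilon/3+2(\epsilon/4)+\epsilon/6=\epsilon$. ■

LEMMA 10 A lower bound for proper learners. *Let $n$ be sufficiently large, $\epsilon<1$, and $\log_2(n/\epsilon)\le k\le n^{1/5}$. There is a structure $G$ of degree $k$ for which proper learning of $H_G$ requires more than*

$$\frac1{20}\Big(\frac n{160k^2\epsilon}\Big)^{k+1}$$

*samples.*

**Proof:** Let $g=\lfloor n/(2k^2)\rfloor$, let $d$ be the largest integer with $2^d\le g/(20\epsilon)$, and put $p=2^{-d}$. Then $8\le d\le k-1$.

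Again use $g$ disjoint gadgets, with unused observables isolated and fair. A gadget has an output node $o$ and $k$ *branches*. Branch $j$ consists of a block $s_j$ of $d$ parentless observables and their common observable child $y_j$. A parentless hidden node $Z_j$ has children $y_j$ and $o$. The degree is $k$.

Under the target the gadgets are independent, and each has its own Boolean function $F$ of $s=(s_1,\ldots,s_k)$. We choose $F$ uniformly among the functions whose value flips whenever the first bit of $s_1$ flips. The address $s$ is uniform. With probability $p$, all $y_j$ equal 1 and $o=F(s)$. Otherwise all $y_j$ equal 0 and $o$ is a fair coin.

Compare the learner with the following net $P$. All $s_j$ and $Z_j$ are uniform on $\{0,1\}^d$, $y_j=\mathbf 1[Z_j=s_j]$, and $o=F(Z_1,\ldots,Z_k)$.

Under every $h\in H_G$ the gadgets are independent, and so are the branches within a gadget. The expected log loss of $h$ is therefore a sum of terms for the branches, terms for the unused nodes, and one term $\mathbf E_T[-\ln h(o\mid s,y)]$ for each gadget. The net $P$ has the target's marginal on each branch and each unused node, so it minimizes all terms of the first two kinds. For the remaining terms there are two cases.

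- All $y_j=0$. Every hypothesis loses at least $\ln2$ on average. Under $P$, the conditional law of $Z_1$ is within total variation distance $p$ of uniform and is independent of the other $Z_j$. Hence $|P(o=1\mid s,y)-\frac12|\le p$, and $P$ loses at most $-\frac12\ln(\frac14-p^2)\le\ln2+4p^2$.
- All $y_j=1$. The net $P$ loses nothing. Regard the more likely value of $o$ under $h$ as a guess for $F(s)$. Then $h$ loses at least $\ln2$ whenever the guess is wrong.

If a fraction $\varphi$ of the guesses, over all gadgets and addresses, is wrong, it follows that

$$d_{KL}(T,h)-d_{KL}(T,P)\ge gp(\varphi\ln2-4p).$$

For $\varphi\ge1/10$ this exceeds $gp/20\ge\epsilon$.

One sample reveals a given value $F(s)$ with probability $2p2^{-kd}$. If $m\le2^{(k+1)d}/20$, each value stays unrevealed with probability at least $9/10$, and is then guessed wrongly with probability $1/2$. So $\mathbf E\varphi\ge0.45$, which forces $\mathbf P(\varphi\ge1/10)>1/3$. Some fixed choice of the functions $F$ thus defeats the learner. Finally, $2^d>n/(160k^2\epsilon)$. ■

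THEOREM 4 Proper learning. *As $n\to\infty$, with $\epsilon<1$ and $\log_2(n/\epsilon)\le k\le n^{o(1)}$, the worst-case sample complexity of properly learning a structure of degree $k$, for arbitrary targets and $\delta=1/3$, is*

$$(n/\epsilon)^{(1+o(1))k}.$$

*In particular, for constant $\epsilon$ there are structures of degree $O(\log n)$ that can be learned improperly from $n^{O(1)}$ samples but need $n^{\Omega(\log n)}$ samples to be learned properly.*

This follows from Lemmas 9 and 10 and Theorem 1. The construction also explains the gap. The target makes $k$ rare events coincide. An improper learner can model that coincidence directly, and gains more from doing so than it loses by not knowing $F$. A proper learner must treat the events as independent, and can match $P$ only by learning $F$.

## 9. Directions for further study

Theorem 1 determines the sample complexity of each structure up to a polynomial, but the base of its exponential exceeds 2. Theorem 3 suggests that $\tilde O(2^kn^2/\epsilon^2)$ samples may suffice for every structure. We also do not know the best power of $\alpha$ in Theorem 2, or the exact cost of proper agnostic learning when $k$ is much smaller than $\log(n/\epsilon)$.

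Our learners search or average over very large classes. It would be valuable to find the structures on which these sample sizes can be attained in polynomial time.

## Notes

1. The upper bound extends to observables with at most $q$ values. Replace each by a hidden node holding its value, with $\lceil\log_2q\rceil$ Boolean children that encode the value and take over its outgoing edges. The degree becomes at most $(k+1)\lceil\log_2q\rceil$.

## References

Abe, N., Takeuchi, J., & Warmuth, M. (1991). Polynomial learnability of probabilistic concepts with respect to the Kullback-Leibler divergence. *Proceedings of the Fourth Annual Workshop on Computational Learning Theory*.

Acharya, J., Bhattacharyya, A., Daskalakis, C., & Kandasamy, S. (2018). Learning and testing causal models with interventions. *Advances in Neural Information Processing Systems, 31*.

Aldous, D. J. (1981). Representations for partially exchangeable arrays of random variables. *Journal of Multivariate Analysis, 11*, 581-598.

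Bhattacharyya, A., Gayen, S., Kandasamy, S., Maran, A., & Vinodchandran, N. V. (2020). Learning and sampling of atomic interventions from observations. *Proceedings of the 37th International Conference on Machine Learning*.

Bhattacharyya, A., Gayen, S., Price, E., & Vinodchandran, N. V. (2021). Near-optimal learning of tree-structured distributions by Chow-Liu. *Proceedings of the 53rd ACM Symposium on Theory of Computing*.

Boucheron, S., Lugosi, G., & Massart, P. (2013). *Concentration inequalities.* Oxford: Oxford University Press.

Cesa-Bianchi, N., Conconi, A., & Gentile, C. (2004). On the generalization ability of on-line learning algorithms. *IEEE Transactions on Information Theory, 50*, 2050-2057.

Dasgupta, S. (1997). The sample complexity of learning fixed-structure Bayesian networks. *Machine Learning, 29*, 165-180.

Drton, M., & Richardson, T. S. (2008). Binary models for marginal independence. *Journal of the Royal Statistical Society, Series B, 70*, 287-309.

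Efron, B., & Stein, C. (1981). The jackknife estimate of variance. *Annals of Statistics, 9*, 586-596.

Evans, R. J. (2016). Graphs for margins of Bayesian networks. *Scandinavian Journal of Statistics, 43*, 625-648.

Evans, R. J. (2018). Margins of discrete Bayesian networks. *Annals of Statistics, 46*, 2623-2656.

Foster, D. J., Kale, S., Luo, H., Mohri, M., & Sridharan, K. (2018). Logistic regression: The importance of being improper. *Proceedings of the 31st Conference on Learning Theory*.

Haji-Ali, A.-L., Nobile, F., & Tempone, R. (2016). Multi-index Monte Carlo: When sparsity meets sampling. *Numerische Mathematik, 132*, 767-806.

Marton, K. (1986). A simple proof of the blowing-up lemma. *IEEE Transactions on Information Theory, 32*, 445-446.

Navascués, M., & Wolfe, E. (2020). The inflation technique completely solves the causal compatibility problem. *Journal of Causal Inference, 8*, 70-91.

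Rosset, D., Gisin, N., & Wolfe, E. (2018). Universal bound on the cardinality of local hidden variables in networks. *Quantum Information and Computation, 18*, 910-926.

Smolyak, S. A. (1963). Quadrature and interpolation formulas for tensor products of certain classes of functions. *Soviet Mathematics Doklady, 4*, 240-243.

Wyner, A. D. (1975). The common information of two dependent random variables. *IEEE Transactions on Information Theory, 21*, 163-179.

Yang, Y., & Barron, A. (1999). Information-theoretic determination of minimax rates of convergence. *Annals of Statistics, 27*, 1564-1599.
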